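# The price of an even split: static load balancing across optimally scheduled stations

Claude

*Autonomous unpublished manuscript*

**Summary.** A Poisson stream of jobs is divided between $M$ identical stations by a random rule which sees only each job's class. Service times within a class are exponential or deterministic, and each station schedules pre-emptively so as to minimize the mean number of jobs present. We ask by what factor the best such rule improves on an even split. The largest factor at load $1-\varepsilon$, over all class distributions and all $M$, is shown to be asymptotic to $\frac12[\kappa/\{\varepsilon\log(1/\varepsilon)\}]^{1/2}$ as $\varepsilon\to0$, where $\kappa=1$ for exponential and $\kappa=\frac12$ for deterministic service. For fixed $M$ and a fixed class distribution, we determine the heavy traffic behaviour of the factor whenever the service time has finite variance or the offered work has a regularly varying tail. For Pareto classes the limit is 1 when the tail index is below 2, and lies strictly between 1 and $M$ when it is above 2. At index 2 it equals $M$, so that a dispatcher with neither memory nor state information asymptotically matches a single server of speed $M$.

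*Keywords:* Achievable region; Convex minorant; Heavy traffic; Load balancing; Regular variation; Resource pooling; Shortest remaining processing time

## 1. Introduction

Following Ross and Yao (1991), Dacre, Glazebrook and Niño-Mora (1999) studied how to divide multiclass traffic, once and for all, between stations which then schedule their own work optimally. They showed that an even split between identical stations is optimal for all loads exactly when the minimized station cost is convex in the vector of arrival rates. They also gave examples in which it is not optimal, and a performance guarantee for two classes and two stations. Sethuraman and Squillante (1999) treated a related joint routing and sequencing problem as a non-linear program. This work leaves open how large the loss from an even split can be, and what kind of traffic makes it large.

More is known when the stations serve in order of arrival. Rules which give each station an interval of job sizes were analysed by Harchol-Balter *et al.* (1999), and were proved optimal among static rules for identical stations by Feng *et al.* (2005); see also Borst (1995). Xie *et al.* (2024) calculated their heavy traffic performance for two stations. Such rules protect short jobs from long ones, which an optimal local scheduler already does.

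For stations which use the shortest remaining processing time (SRPT) discipline, attention has therefore gone to dispatchers with memory. Down and Wu (2006) and Grosof *et al.* (2019) spread the jobs of each size evenly over the stations by keeping track of past assignments. In heavy traffic their rules match a single pooled server, respectively for discrete size distributions and under a condition close to finite variance. The even random split is worse than the pooled server by a factor of $M$.

The present paper asks how much of this factor can be recovered without any memory. We know of no earlier determination of the best static performance, beyond small examples, when the stations schedule optimally. The answer depends on the traffic in an unexpected way. Making a Pareto tail heavier increases the gain from static routing towards the full factor $M$, which is reached at tail index 2. For any heavier Pareto tail the gain disappears.

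Section 2 expresses the cost of a station as a convex functional of the *logarithm* of its spare capacity, and deduces two structural results which hold at every load. Section 3 gives the asymptotically sharp performance guarantee for the even split. Heavy traffic limits are obtained in Section 4 for finite variance and in Section 5 for infinite variance with regularly varying tails. Section 6 allows unequal holding costs for finitely many exponential classes, and Section 7 contains some comments.

## 2. The load balancing problem

There are $M\ge2$ stations, each with one server of unit speed. Jobs arrive in a Poisson stream. Their *classes* $x\in(0,\infty)$ are observed on arrival and are independent, with a common distribution $F$ of finite mean. We treat two models together.

(a) In *model E* a class $x$ job has an exponential service time with mean $x$. For finitely supported $F$ this is the model of Section 4 of Dacre *et al.* (1999), with unit holding costs and without feed-back or dedicated traffic.

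(b) In *model D* a class $x$ job has service time exactly $x$. Job sizes are thus known and have an arbitrary distribution, and the optimal local control is SRPT (Schrage, 1968).

Scheduling is pre-emptive. The cost is the long-run mean number of jobs in the network.

Let $\pi(dx)\propto xF(dx)$ be the probability distribution of offered work over the classes, and let $w(x)=\pi(x,\infty)$. The total load is $M\rho$, where $0<\rho<1$. We write
$$\varepsilon=1-\rho,\qquad \Lambda=\log(1/\varepsilon).$$

A *static regime* sends each class $x$ job, independently, to station $m$ with probability $p_m(x)$. Only stable regimes are considered. The *profile* of station $m$ is its capacity left over after serving classes up to $x$,
$$u_m(x)=1-M\rho\int_{(0,x]}p_m\,d\pi .$$
In general a profile is a right-continuous non-increasing function $u$ with $u(0+)=1$ and $u(\infty)>0$. Under the even split every station has profile
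$$\bar u=\varepsilon+\rho w\ \ge\ w .$$
By the Radon–Nikodym theorem, static regimes correspond to $M$-tuples of profiles with $\sum_m u_m=M\bar u$.

Write $N(u)$ for the minimized cost of a station with profile $u$, and put
$$Z^{\rm EVEN}=MN(\bar u),\qquad Z^{\rm OPT}=\inf\Big\{\sum_mN(u_m):\ \sum_m u_m=M\bar u\Big\},\qquad R=\frac{Z^{\rm EVEN}}{Z^{\rm OPT}} .$$
We call $R$ the *gain*. By a change of time scale, a single optimally scheduled server of speed $M$ which receives all the traffic has cost $N(\bar u)$. Such a server can imitate the network under any dispatcher, static or not. Hence $1\le R\le M$, and $R\to M$ means that static routing achieves complete resource pooling.

### 2.1. The cost of one station

Define
$$\phi(d)=e^d-1,\quad\kappa=1\quad\text{(model E)};\qquad \phi(d)=\sinh d,\quad \kappa=\tfrac12\quad\text{(model D)}.$$
For a profile $u$ write $L=-\log u$ and
$$A(x)=\int_{(0,x]}y\,\{-du(y)\}=\int_0^x\{u(y)-u(x)\}\,dy,$$
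$$P(u)=\int_0^\infty\frac{A(x)}{x^2u(x)}\,dx=\iint_{y<x}\Big\{\frac{u(y)}{u(x)}-1\Big\}\frac{dy\,dx}{x^2}.\tag{1}$$
Subscripts and bars on $L$ and $A$ follow those on $u$.

*Lemma 1.* In both models
$$N(u)=\iint_{y<x}\phi\{L(x)-L(y)\}\,\frac{dy\,dx}{x^2}.\tag{2}$$

*Proof.* Consider model E. By lack of memory, the mean work present in classes up to $x$ is the mean of the sum of the classes of those jobs. It is at least the Pollaczek–Khinchine value $A(x)/u(x)$, with equality when these classes have pre-emptive priority over the rest. Multiply by $x^{-2}$ and integrate. Each job contributes exactly 1, so the mean number present is at least $P(u)$, with equality under priority to smaller classes. This is equation (2).

In model D let $\nu(dx)=-du(x)/x$ be the arrival measure and let $a(x)=A(x)+x^2\nu(x,\infty)$. By Schrage and Miller (1966), the mean response time of a job of size $x$ is
$$\frac{a(x)}{2u(x-)u(x)}+\int_0^x\frac{dy}{u(y)} .$$
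We integrate against $\nu$, using $\nu(dx)/\{u(x-)u(x)\}=x^{-1}d(1/u)$. Since $a'(x)=2x\,\nu(x,\infty)$, and $a(x)/x$ vanishes at 0 and at $\infty$, integration by parts gives
$$N(u)=\int_0^\infty \frac{a(x)}{2x^2u(x)}\,dx.$$
Now $\nu(x,\infty)=\int_x^\infty\{u(x)-u(z)\}z^{-2}dz$. Hence
$$N(u)=\tfrac12P(u)+\tfrac12\iint_{y<x}\Big\{1-\frac{u(x)}{u(y)}\Big\}\frac{dy\,dx}{x^2},$$
which is equation (2). □

The single-integral expressions in this proof are known. The first is a continuous version of equation (44) of Dacre *et al.* (1999). For the second see Scully *et al.* (2020) and, in diffusion form, Banerjee *et al.* (2022). What we exploit is that the double integral (2) is convex in the increments of $L$.

Fubini's theorem gives
$$\iint_{y<x}\{L(x)-L(y)\}\frac{dy\,dx}{x^2}=L(\infty).\tag{3}$$
For $d\ge0$ we have $\phi(d)\ge d$ and $0\le\phi(d)-\kappa(e^d-1)\le d$. Therefore
$$\max\{L(\infty),\kappa P(u)\}\le N(u)\le\kappa P(u)+L(\infty).\tag{4}$$
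The bound $N(u)\ge L(\infty)$ is that of Wierman *et al.* (2005). Since $\int_0^\infty A(x)x^{-2}dx=1-u(\infty)$, we also have
$$\int_0^\xi\frac{A(x)}{x^2u(x)}\,dx\le\frac1{u(\xi-)},\qquad \xi>0.\tag{5}$$

For $0\le\beta<1$ and $\eta\ge0$ define the continuous function
$$c(\beta,\eta)=\int_0^\infty re^{-r}\,\frac{\phi(\eta+\beta r)}{\eta+\beta r}\,dr,$$
reading $\phi(0)/0$ as 1. Then $c(\beta,0)$ equals $1/(1-\beta)$ in model E and $1/(1-\beta^2)$ in model D.

*Lemma 2.* Let $\xi\ge0$. Suppose that $L(x)-L(y)\le\eta+\beta\log(x/y)$ whenever $\xi<y<x$. Then the part of integral (2) with $y>\xi$ is at most $c(\beta,\eta)L(\infty)$.

*Proof.* Substitute $y=e^t$ and $x=e^{t+r}$, so that $x^{-2}dy\,dx=e^{-r}dt\,dr$. The result follows because $\phi(d)/d$ is increasing and $\int_{-\infty}^\infty\{L(e^{t+r})-L(e^t)\}\,dt=rL(\infty)$. □

### 2.2. Example

Take model E with two stations and two classes, of means 1 and 100, each of which supplies half of the work. As $\varepsilon\to0$, equation (1) shows that the even split costs about $1.01/\varepsilon$. Giving each class its own station is worse, costing about $2/\varepsilon$.

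Now keep the classes almost separate, but send a small fixed fraction of the long jobs to the station which has the short jobs. The long jobs absorb the congestion there. If the two stations have spare capacities $\varepsilon_1$ and $\varepsilon_2$, the cost is close to $0.01/\varepsilon_1+1/\varepsilon_2$. Subject to $\varepsilon_1+\varepsilon_2=2\varepsilon$ this can be made $0.605/\varepsilon$. Theorem 3 will show that nothing does better in the limit.

The even split thus exceeds the optimum by 67%, which is 40% of its own cost. Expression (47) of Dacre *et al.* (1999) equals 49% here, so that guarantee cannot be read as a fraction of the optimal cost.

### 2.3. Structure of static regimes

*Theorem 1* (ordering and merging). Let $u_1,\dots,u_M$ be the profiles of a static regime.

(a) There is a static regime of no greater cost whose profiles satisfy $u_{(1)}(x)\ge\dots\ge u_{(M)}(x)$ for every $x$.

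(b) The function $\tilde u=(u_1\cdots u_M/\bar u)^{1/(M-1)}$ is a profile, $\tilde u\le\bar u$, and
$$\sum_mN(u_m)\ge N(\bar u)+(M-1)N(\tilde u).\tag{6}$$

*Proof.* (a) The pointwise order statistics of the $u_m$ are profiles with the same sum. Extend $\phi$ to a convex function on the line. For fixed $y<x$, the sum of the values of $\phi$ at the differences between the numbers $L_m(x)$ and $L_m(y)$ is least when the two lists are paired in the same order. This is the rearrangement inequality of Lorentz (1953). Integration gives the result.

(b) Fix $y<x$, and put $d_m=L_m(x)-L_m(y)$ and $d=\bar L(x)-\bar L(y)$. The ratio $e^d=\sum_m u_m(y)/\sum_m u_m(x)$ is a weighted mean of the $e^{d_m}$. After relabelling, therefore, $d_1\le d\le d_2$, and convexity gives
$$\phi(d_1)+\phi(d_2)\ge\phi(d)+\phi(d_1+d_2-d).$$
The $M-1$ numbers $d_1+d_2-d,\ d_3,\dots,d_M$ are non-negative, and their mean $\tilde d$ is the corresponding increment of $-\log\tilde u$. So $\tilde u$ is a profile, and Jensen's inequality gives $\sum_m\phi(d_m)\ge\phi(d)+(M-1)\phi(\tilde d)$. Integration yields inequality (6). Finally, $\tilde u\le\bar u$ is the inequality between the geometric and arithmetic means. □

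Inequality (6) says that any static regime pays the full pooled cost, together with the cost of $M-1$ stations which are at least as heavily loaded as the average at every class level.

## 3. A sharp performance guarantee for the even split

Let $R^*(\varepsilon)$ be the supremum of $R$ over all $M$ and all $F$ at load $\rho=1-\varepsilon$.

*Theorem 2* (worst case gain). In both models, as $\varepsilon\to0$,
$$R^*(\varepsilon)\sim\frac12\Big(\frac{\kappa}{\varepsilon\Lambda}\Big)^{1/2}.$$
The same holds if the supremum is restricted to finitely supported $F$.

*Proof.* We begin with the upper bound. Fix $0<\kappa'<\kappa$ and $K>1$. There is a constant $C>0$, depending only on $\kappa'$, such that $\phi(d)-d\ge\kappa'e^d-C$ for all $d\ge0$.

Consider any static regime, with cost $Mz$. For $\xi>0$ let $b_m(\xi)=\xi^{-1}\int_0^\xi u_m\le1$, and let $\bar b(\xi)$ be the average of the $b_m(\xi)$. Subtract equation (3) from equation (2), and retain only the region $y<\xi<x$, which has measure 1 under $x^{-2}dy\,dx$. This gives
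$$N(u_m)\ge L_m(\infty)+\kappa'\xi\int_\xi^\infty\frac{b_m(\xi)}{x^2u_m(x)}\,dx-C .$$
We average over $m$. The average of $L_m(\infty)$ is at least $\Lambda$. Since $b_m\ge b_m^2$ and $(b,u)\mapsto b^2/u$ is convex, the average of $b_m/u_m$ is at least $\bar b^2/\bar u$. Hence, with $X=z-\Lambda+C$,
$$\bar b(\xi)^2\,\xi\int_\xi^\infty\frac{dx}{x^2\bar u(x)}\le\frac X{\kappa'}\qquad\text{for every }\xi>0.\tag{7}$$

Put $\xi_0=\infty$ and $\xi_k=\inf\{x>0:\bar u(x)\le K^k\varepsilon\}$ for $k\ge1$. These points are eventually 0, and $K^{k-1}\varepsilon\le\bar u\le K^k\varepsilon$ on $[\xi_k,\xi_{k-1})$. We divide the double integral for $P(\bar u)$ into two parts.

If $y$ and $x$ lie in the same interval, then $\bar u(y)/\bar u(x)\le K$, so the integrand is at most $K\{\bar L(x)-\bar L(y)\}$. By equation (3), such pairs contribute at most $K\Lambda$ in all.

The pairs with $y<\xi_k\le x<\xi_{k-1}$ contribute at most $\bar b(\xi_k)J_k$, where
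$$J_k=\xi_k\int_{\xi_k}^{\xi_{k-1}}\frac{dx}{x^2\bar u(x)}\le\frac1{K^{k-1}\varepsilon}.$$
By inequality (7), $\bar b(\xi_k)J_k\le(XJ_k/\kappa')^{1/2}$. Summing over $k$ and using inequality (4), we obtain
$$N(\bar u)\le(K+1)\Lambda+\frac{\kappa}{1-K^{-1/2}}\Big(\frac X{\kappa'\varepsilon}\Big)^{1/2}.$$
Now $z\ge\Lambda$ and, when $\Lambda>C$, we have $z=X+(\Lambda-C)\ge2\{X(\Lambda-C)\}^{1/2}$. It follows that
$$R\le K+1+\frac{\kappa}{2(1-K^{-1/2})\{\kappa'\varepsilon(\Lambda-C)\}^{1/2}}$$
for all $M$ and $F$. Let $\varepsilon\to0$, and then let $K\to\infty$ and $\kappa'\to\kappa$.

For the lower bound, fix $0<\eta<1$ and take $M=\lceil\{\kappa/(\varepsilon\Lambda)\}^{1/2}\rceil$. Then $M\varepsilon\to0$ and $\kappa/(M\varepsilon)\sim M\Lambda$. We specify the profiles of a regime, and let their sum define $F$.

Stations $2,\dots,M$ receive only the classes $e^{-n},\dots,e^{-1}$. At these points $L_m$ rises in $n$ equal steps from 0 to $\log\{1/(\eta\varepsilon)\}$, where $n$ is so large that each step is at most $\eta$. By lemma 2, each of these stations costs at most $c(\eta,\eta)\log\{1/(\eta\varepsilon)\}$.

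Station 1 receives only the class $x=1$, and has spare capacity $\varepsilon_1=M\varepsilon-(M-1)\eta\varepsilon\ge(1-\eta)M\varepsilon$. Its cost is $\phi(-\log\varepsilon_1)\le\kappa/\varepsilon_1$. Thus
$$Z^{\rm OPT}\le\{1+o(1)\}\,M\Lambda\,\{(1-\eta)^{-1}+c(\eta,\eta)\}.$$
On the other hand, $\bar u(y)\ge1/M$ for $y<1$ and $\bar u(x)=\varepsilon$ for $x\ge1$. Hence
$$Z^{\rm EVEN}\ge M\phi\{-\log(M\varepsilon)\}\sim M^2\Lambda .$$
Letting $\varepsilon\to0$ and then $\eta\to0$ gives $R^*(\varepsilon)\ge\{1+o(1)\}M/2$. □

## 4. Heavy traffic with finite variance

In Sections 4 and 5, $M$ and $F$ are fixed and $\varepsilon\to0$. In either model, the service time has finite variance if and only if $\int x\,\pi(dx)<\infty$.

Let $Q(v)=\inf\{x:\pi(0,x]\ge v\}$, and define
$$a_m=M\int_{(m-1)/M}^{m/M}Q(v)\,dv,\qquad 1\le m\le M.$$
These are the mean classes in $M$ consecutive equal slices of the offered work.

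*Theorem 3* (gain under finite variance). If $\int x\,\pi(dx)<\infty$ then, in both models,
$$R\to\frac{M\sum_m a_m}{\big(\sum_m\sqrt{a_m}\big)^2}.\tag{8}$$
The limit is less than $M$. It exceeds 1 unless there is only one class.

No regularity of the tail is required, although the rate of growth of $N(\bar u)$ is sensitive to it (Lin *et al.*, 2011). The proof uses the classical square-root allocation of spare capacity (Kleinrock, 1964), combined with size intervals and with the device of Section 2.2.

*Proof.* Write $\bar a=\sum_m a_m/M$ and $\Theta=\sum_m\sqrt{a_m}$.

We first show that $\Lambda=o\{P(\bar u)\}$. We have $xw(x)\to0$. There is therefore a constant $C>0$ such that, for each $\zeta>0$, some $\xi$ satisfies $xw(x)\le\zeta$ and $\bar A(x)\ge C$ for all $x\ge\xi$ and $\rho\ge\frac12$. On $[\xi,\zeta/\varepsilon]$ we have $x\bar u(x)\le2\zeta$, whence
$$P(\bar u)\ge\frac C{2\zeta}\log\frac{\zeta}{\varepsilon\xi}.$$
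As $\zeta$ is arbitrary, the claim follows.

Fix a small $\delta>0$ and put
$$x_\delta=Q(1-\delta),\qquad K_\delta=\int_{x_\delta}^\infty\frac{dx}{x^2\bar u(x)},\qquad \eta=\bar a-\rho\int_0^{1-\delta}Q(v)\,dv.$$
Note that $\eta\to0$ as $(\delta,\varepsilon)\to0$. Below $x_\delta$ we have $\bar u\ge\delta$, and above it $\bar a-\eta\le\bar A\le\bar a$. By inequality (5),
$$(\bar a-\eta)K_\delta\le P(\bar u)\le\bar aK_\delta+1/\delta.\tag{9}$$
In particular $K_\delta\to\infty$ and $\Lambda=o(K_\delta)$.

*Lower bound.* Take any regime and any $x\ge x_\delta$. Any $k$ stations together carry load less than $k$, so their values of $A_m(x)$ sum to at most $a_{M-k+1}+\dots+a_M$. All $M$ values sum to at least $M(\bar a-\eta)$.

Let $y_1\le\dots\le y_M$ be the numbers $A_m(x)+M\eta$ in increasing order. It follows that $\sum_{m\le j}(a_m-y_m)\le0$ for every $j$. Concavity and summation by parts give
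$$\sum_m(\sqrt{a_m}-\sqrt{y_m})\le\sum_m\frac{a_m-y_m}{2\sqrt{y_m}}\le0.$$
Thus $\sum_m\sqrt{A_m(x)}\ge\Theta-M^{3/2}\eta^{1/2}$, which is positive for small $\delta$ and $\varepsilon$. By the Cauchy–Schwarz inequality,
$$\sum_m\frac{A_m(x)}{u_m(x)}\ge\frac{(\Theta-M^{3/2}\eta^{1/2})^2}{M\bar u(x)}.\tag{10}$$
Integration and inequality (4) give $Z^{\rm OPT}\ge\kappa K_\delta(\Theta-M^{3/2}\eta^{1/2})^2/M$.

*Upper bound.* Label each job by a rank $v\in(0,1)$, randomizing at atoms, so that its class is $Q(v)$ and the work is uniformly distributed over ranks. Put $q_m=\sqrt{a_m}/\Theta$.

Send each job with $v>1-\delta$ to station $m$ with probability $q_m$. Cut $(0,1-\delta]$ into $M$ consecutive intervals, of which the $m$th goes to station $m$ and carries load $1-Mq_m(\varepsilon+\rho\delta)$. These loads sum to $M\rho(1-\delta)$, as they must. The resulting profiles satisfy
$$u_m(x)=Mq_m\bar u(x)\quad(x\ge x_\delta),\qquad u_m(x)\ge Mq_m\delta\quad(x<x_\delta).$$
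Since $Q$ is integrable, $A_m(\infty)\le a_m+\eta'$, where $\eta'\to0$ as $(\delta,\varepsilon)\to0$. Also $L_m(\infty)=\Lambda+O(1)$. Inequalities (4) and (5) now give
$$Z^{\rm OPT}\le\kappa K_\delta\sum_m\frac{a_m+\eta'}{Mq_m}+o(K_\delta),$$
and $\sum_m a_m/(Mq_m)=\Theta^2/M$.

Compare both bounds with inequality (9). Letting $\varepsilon\to0$ and then $\delta\to0$ gives limit (8). The final assertions hold because the $a_m$ are positive, and are all equal only when $Q$ is constant. □

## 5. Heavy traffic with infinite variance

We now suppose that $w$ is regularly varying with index $-\beta$. This holds with $\beta=\alpha-1$ if the tail of $F$ is regularly varying with index $-\alpha$. The case $\beta>1$, and the case $\beta=1$ with $\int_0^\infty w<\infty$, are covered by theorem 3. We use the uniform convergence theorem, Potter's bounds and Karamata's theorem, for which see chapter 1 of Bingham *et al.* (1987).

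For $\beta>0$ put
$$x_\varepsilon=\inf\{x:w(x)\le\varepsilon\},\qquad T=\log x_\varepsilon .$$
Then $w(x_\varepsilon)\sim\varepsilon$ and $T\sim\Lambda/\beta$. Fix $x_0\in(0,1]$ with $\pi(0,x_0]\le1/(2M)$. In every static regime
$$u_m(x_0)\ge\tfrac12,\qquad u_m(x_\varepsilon)\le2M\varepsilon,\qquad 1\le m\le M.\tag{11}$$

### 5.1. Tail index below 2

*Theorem 4* (asymptotic optimality of the even split). If $w$ is regularly varying with index $-\beta$, where $0\le\beta<1$, then in both models
$$Z^{\rm OPT}\sim Z^{\rm EVEN}\sim M\,c(\beta,0)\,\Lambda .$$

*Proof.* Take $\eta>0$ with $\beta+\eta<1$. Potter's bounds provide $\xi>0$ such that
$$\frac{\bar u(y)}{\bar u(x)}\le\frac{w(y)}{w(x)}\le e^\eta\Big(\frac xy\Big)^{\beta+\eta},\qquad \xi<y<x .$$
By lemma 2, the part of $N(\bar u)$ with $y>\xi$ is at most $c(\beta+\eta,\eta)\Lambda$. Since $\phi(d)\le e^d-1$ and $\bar u\ge w$, the remainder is at most
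$$\frac1{w(\xi)}+\xi\int_\xi^\infty\frac{dx}{x^2w(x)},$$
which is finite and free of $\varepsilon$. Hence $\limsup N(\bar u)/\Lambda\le c(\beta,0)$.

If $\beta=0$, the matching lower bound is $Z^{\rm OPT}\ge M\Lambda$, which follows from inequalities (4) and (6).

Suppose that $\beta>0$, and take any station of any regime. For $r>0$, the interval $[\log x_0-r,T]$ has length $\ell_r=T+r-\log x_0\sim\Lambda/\beta$. By inequalities (11), the integral of $L_m(e^{t+r})-L_m(e^t)$ over this interval is at least $r(\Lambda-\log4M)$. Jensen's inequality applied to equation (2) gives
$$N(u_m)\ge\int_0^\infty e^{-r}\,\ell_r\,\phi\Big\{\frac{r(\Lambda-\log4M)}{\ell_r}\Big\}\,dr .$$
The right-hand side does not depend on the regime. By Fatou's lemma, its ratio to $\Lambda$ has lower limit at least $\beta^{-1}\int_0^\infty e^{-r}\phi(\beta r)\,dr=c(\beta,0)$. □

### 5.2. Tail index 2

Suppose that $\beta=1$ and $\int_0^\infty w=\infty$. Define
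$$H(x)=\int_0^xw(y)\,dy,\qquad h(t)=\log H(e^t).$$
Derivatives are taken from the right, so $h'(t)=e^tw(e^t)/H(e^t)\in(0,1]$. Let $h^*$ be the greatest convex minorant of $h$ on $[0,T]$, and let $g$ be its derivative. Put
$$I=\int_0^T\frac{dt}{h'(t)},\qquad I^*=\int_0^T\frac{dt}{g(t)} .$$

*Theorem 5* (the critical case). If $w$ is regularly varying with index $-1$ and $\int_0^\infty w=\infty$, then in both models
$$Z^{\rm EVEN}\sim\kappa MI,\qquad Z^{\rm OPT}\sim\kappa\{I+(M-1)I^*\}.$$
In particular, $R\to M$ if and only if $I^*/I\to0$.

In the regime constructed below, one station takes most of the large jobs and bears the pooled cost $\kappa I$. Each of the others is filled almost to capacity with small jobs. It then receives a thin stream of large jobs, in proportions dictated by $h^*$.

We need some preliminary estimates. By Karamata's theorem $H$ is slowly varying and $h'(t)\to0$. Moreover $h(t)\to\infty$, and $h'(t+r)/h'(t)\to1$ locally uniformly in $r$. Consequently
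$$\Lambda\sim T=o(I),\qquad 1/h'(T)=o(I).\tag{12}$$

Put $\sigma=g(0)=\inf_{0<t\le T}\{h(t)-h(0)\}/t$, so that $0<\sigma\le g\le1$. We have $\sigma\to0$ as $T\to\infty$, whereas $h'$ is bounded away from 0 on bounded intervals. For large $T$ the infimum is therefore attained at a point $T_1$, and $T_1\to\infty$. Since $g=\sigma$ on $[0,T_1)$, we have $I^*\ge T_1/\sigma=\{h(T_1)-h(0)\}/\sigma^2$. Hence
$$\sigma^{-2}=o(I^*).\tag{13}$$

The next lemma is a perturbed form of the familiar taut string property of convex minorants.

*Lemma 3.* Let $b$ be absolutely continuous on $[0,T]$ with $b'>0$. Suppose that $b(t)-b(0)\le h(t)-h(0)+C$ on $[0,T]$, where $C\ge0$. Then
$$\int_0^T\frac{dt}{b'(t)}\ge I^*-\frac C{\sigma^2}.$$
In particular $I^*\le I$.

*Proof.* Let $f=b-b(0)-h^*+h(0)$. By convexity,
$$\frac1{b'}\ge\frac1g-\frac{b'-g}{g^2}=\frac1g-\frac{f'}{g^2}.$$
We have $f(0)=0$, and $f\le C$ on the contact set $\{h^*=h\}$, which includes $T$. The function $g^{-2}$ is non-increasing, and the measure $-d(g^{-2})$ is carried by the contact set. Thus
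$$\int_0^T\frac{f'}{g^{2}}\,dt=\frac{f(T)}{g(T-)^2}+\int_{(0,T)}f\,\{-d(g^{-2})\}\le\frac C{\sigma^2}.$$
For the last assertion take $b=h$ and $C=0$. □

*Proof of theorem 5.* There are three steps.

*Step 1: the even split.* We have $\bar A(x)=\rho\{H(x)-xw(x)\}$. By inequality (5), the range $x\le1$ contributes $O(1)$ to $P(\bar u)$. The range $x>x_\varepsilon$ contributes at most
$$\frac1\varepsilon\int_{x_\varepsilon}^\infty\frac{H(x)}{x^2}\,dx\sim\frac{H(x_\varepsilon)}{\varepsilon x_\varepsilon}\sim\frac1{h'(T)}=o(I).$$
The remaining range contributes
$$\rho\int_0^T\frac{w(e^t)}{\bar u(e^t)}\Big\{\frac1{h'(t)}-1\Big\}\,dt.$$
Here $w/\bar u\le1$. For fixed $r$ and small $\varepsilon$, we also have $w/\bar u\ge(1+2e^{-r})^{-1}$ when $t\le T-r$. The interval $[T-r,T]$ contributes only $O\{1/h'(T)\}$ to $I$. As $r$ is arbitrary, expressions (4) and (12) give $P(\bar u)\sim I$ and $N(\bar u)\sim\kappa I$.

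*Step 2: the lower bound.* For any regime take $\tilde u$ from theorem 1, and put
$$b(t)=\log\int_0^{e^t}\tilde u(y)\,dy.$$
On $(0,x_\varepsilon)$ we have $\tilde u\le\bar u\le2w$, so $b\le h+\log2$ on $[0,T]$. By inequalities (11), $\tilde u\ge\frac14$ on $(0,x_0]$, so $b(0)\ge\log(x_0/4)$. Lemma 3 therefore applies, with a constant $C$ which is free of $\varepsilon$ and of the regime. From equation (1),
$$P(\tilde u)\ge\int_0^T\Big(\frac1{b'}-1\Big)\,dt\ge I^*-\frac C{\sigma^2}-T=I^*-o(I).$$
Inequalities (4) and (6) now give $Z^{\rm OPT}\ge\kappa\{I+(M-1)I^*\}-o(I)$.

*Step 3: the upper bound.* On $[1,x_\varepsilon]$ let $H^*(x)=\exp h^*(\log x)\le H(x)$. We claim that $H^*$ is concave. At an interior point where $H^*=H$, a supporting line of the concave function $H$ lies above $H^*$. Near any other interior point, $H^*$ is a multiple of a power of $x$ with exponent in $(0,1]$. A continuous function which has a local upper supporting line at every interior point is concave, and the claim follows. Hence the derivative
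$$w^*(x)=g(\log x)H^*(x)/x$$
is non-increasing.

Fix $q>1$, and then $\delta>0$ with $\delta q^2<1$ and $\delta\le(1-q^{-1/2})/2$. Fix $z_0\ge1$ such that $w(z_0)\le1/(2M)$ and
$$q^{-2}\le w(qx)/w(x)\le q^{-1/2},\qquad x\ge z_0 .$$
Let $z_k=q^kz_0$, and define $n$ by $z_n<x_\varepsilon\le z_{n+1}$. Put
$$v(x)=\min\{\delta^2w^*(x),\ \delta w(x)\}\quad(z_0\le x\le z_n),\qquad v(x)=v(z_n)\quad(x>z_n).$$
This function is positive and non-increasing.

We use routing probabilities which are constant on each of the cells $(0,z_0]$, $(z_0,z_1]$, …, $(z_{n-1},z_n]$. They are chosen so that stations $2,\dots,M$ have a common profile $U$ with $U(z_k)=v(z_k)$ for $0\le k\le n$. All other jobs, including every job of class above $z_n$, go to station 1.

For small $\varepsilon$, each cell contains enough work for this. In the first cell, $M\bar u(z_0)\le1$ gives $M\{1-\bar u(z_0)\}\ge M-1$. In the others,
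$$(M-1)\{v(z_k)-v(z_{k+1})\}\le M\delta w(z_k)\le M\rho\{w(z_k)-w(z_{k+1})\}.$$
The monotonicity of $U$ and $v$, together with $w(z_{n+1})\le\varepsilon$, gives
$$v(qx)\le U(x)\le\delta q^2\,\bar u(x),\qquad x\ge z_0.\tag{14}$$

Station 1 has profile $u_1=M\bar u-(M-1)U$, which is at least $M(1-\delta q^2)\bar u$ on $[z_0,\infty)$. It is therefore stable. Since $A_1\le M\bar A$, inequalities (4) and (5) and step 1 give
$$N(u_1)\le\frac{\kappa I}{1-\delta q^2}+o(I).\tag{15}$$

For the other stations, put $V(x)=z_0+\int_{z_0}^{\min(x,z_n)}v(y)\,dy$ for $x\ge z_0$. We have $U\le1$, and $U(y)\le v(y/q)$ for $y\ge qz_0$. The function $A$ belonging to $U$ is constant beyond $z_n$, and so it is at most $qV(x)\le qV(qx)$. Apply inequalities (5) and (14), and substitute $y=qx$, to obtain
$$P(U)\le\frac1{v(z_0)}+q^2\int_{z_0}^{z_n}\frac{V(y)}{y^2v(y)}\,dy+q^2\frac{V(z_n)}{z_nv(z_n)}.\tag{16}$$
For $z_0\le y=e^t\le z_n$ we have $V(y)\le z_0+\delta^2H^*(y)$ and $H^*\le H$. It follows that
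$$\frac{V(y)}{y\,v(y)}\le\frac1{g(t)}+\frac\delta{h'(t)}+\frac{z_0}{\delta^2g(t)H^*(y)}+\frac{z_0}{\delta h'(t)H(y)}.\tag{17}$$

We integrate inequality (17) with respect to $t$.

(a) The first two terms contribute at most $I^*+\delta I$.

(b) Since $1/(gH^*)\le\sigma^{-2}g\,e^{-h^*}$, the third term contributes $O(\sigma^{-2})$, which is $o(I)$ by expression (13).

(c) The fourth term contributes $o(I)$, because $H(y)\to\infty$ and $I\to\infty$.

By inequality (17) at $z_0$ and at $z_n$, the first and last terms of inequality (16) are $O\{1/\sigma+1/h'(T)\}=o(I)$. The estimate for the last term also shows that $1/v(z_n)\le x_\varepsilon I$ for small $\varepsilon$. Hence $-\log U(\infty)\le T+\log I=o(I)$, and inequality (4) gives
$$N(U)\le\kappa q^2(I^*+\delta I)+o(I).\tag{18}$$
Combine inequalities (15) and (18). Letting $\varepsilon\to0$, then $\delta\to0$ and finally $q\to1$ completes the proof. □

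*Corollary 1.* In the setting of theorem 5, suppose that $h'(t)$ is regularly varying in $t$ with index $\theta-1$, where $0\le\theta<1$. Then
$$R\to\frac M{1+(M-1)\theta(2-\theta)}.$$

*Proof.* Karamata's theorem gives $I\sim T/\{(2-\theta)h'(T)\}$ and $Th'(T)/h(T)\to\theta$. The function $h(t)/t$ is regularly varying with negative index, and so is asymptotic to a non-increasing function. Since $T_1\to\infty$, it follows that $\sigma\sim h(T)/T$. The Cauchy–Schwarz inequality and the bound $g\ge\sigma$ give
$$\frac{T^2}{h(T)-h(0)}\le I^*\le\frac T\sigma .$$
Hence $I^*\sim T^2/h(T)$ and $I^*/I\to\theta(2-\theta)$. □

If $w(x)\sim Cx^{-1}(\log x)^a$ with $a\ge-1$, then $\theta=0$ and there is complete pooling. If $w(x)\sim Cx^{-1}\exp\{(\log x)^\theta\}$ with $0<\theta<1$, then the corollary applies with that value of $\theta$. Every limit in $(1,M]$ therefore occurs at tail index 2.

### 5.3. Pareto classes

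*Corollary 2.* Let $1-F(x)=x^{-\alpha}$ for $x\ge1$, where $\alpha>1$, and put $\gamma=(\alpha-2)/(\alpha-1)$. In both models
$$\lim_{\varepsilon\to0}R=\begin{cases}1,&1<\alpha<2,\\[2pt] M,&\alpha=2,\\[2pt] M^{1+\gamma}\Big/\Big[\sum_{j=1}^M\{j^\gamma-(j-1)^\gamma\}^{1/2}\Big]^2,&\alpha>2.\end{cases}$$

*Proof.* Here $w(x)=x^{1-\alpha}$ for $x\ge1$. The first case is theorem 4. In the second, $h'(t)=1/(1+t)$ and corollary 1 applies with $\theta=0$. In the third, $Q(v)=(1-v)^{\gamma-1}$, so $a_{M+1-j}$ is proportional to $j^\gamma-(j-1)^\gamma$ and theorem 3 applies. □

The third expression tends to $M$ as $\alpha\downarrow2$. The limiting gain is thus continuous from above at $\alpha=2$, and falls from $M$ to 1 immediately below it.

## 6. Unequal holding costs

Consider model E with finitely many classes, where class $i$ has mean $x_i$ and holding cost rate $c_i>0$. Number the classes in non-decreasing order of their indices $G_i=c_i/x_i$, and put $G_0=0$. By equation (44) of Dacre *et al.* (1999), a station with class loads $\rho_i$ has minimized cost
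$$\sum_j(G_j-G_{j-1})\frac{A^j}{u^j},\qquad A^j=\sum_{i\ge j}x_i\rho_i,\qquad u^j=1-\sum_{i\ge j}\rho_i.\tag{19}$$
We define $R$ as before, using this cost.

*Theorem 6* (finitely many exponential classes with general holding costs).

(a) For given $M$ and $\varepsilon$, the supremum of $R$ over all traffic mixes and holding costs is $\min(M,1/\varepsilon)$.

(b) For fixed $M$, traffic mix and holding costs, $R$ tends to limit (8) as $\varepsilon\to0$. The limit does not depend on the holding costs.

*Proof.* (a) In any regime $u^j_m\le\min(1,M\bar u^j)$, and $\bar u^j\ge\varepsilon$. Hence
$$\sum_m\frac{A_m^j}{u_m^j}\ge\frac{M\bar A^j/\bar u^j}{\min(M,1/\varepsilon)}$$
for each $j$, which proves the upper bound.

For the lower bound put $s=\min(1,M\varepsilon)$ and fix a small $\delta>0$. Take two classes of index 1, with means 1 and $K$, the second having total load $\delta s$. Send all of the second class to station 1, with enough of the first to leave spare capacity $(1-\delta)s$. Divide the rest equally between the other stations. As $K\to\infty$ this regime costs $K\delta/(1-\delta)+O(1)$, whereas the even split costs at least $K\delta s/\varepsilon$. The ratio has lower limit at least $(1-\delta)s/\varepsilon$, and $\delta$ is arbitrary.

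(b) Under the even split the terms of expression (19) with $j\ge2$ stay bounded, so $Z^{\rm EVEN}\sim G_1M\bar a/\varepsilon$. The argument for inequality (10), applied to the term $j=1$ with $\eta=\varepsilon\bar a$, gives $Z^{\rm OPT}\ge\{1+o(1)\}G_1\Theta^2/(M\varepsilon)$.

For the reverse inequality use the regime of theorem 3, with one change. The fraction $\delta$ of the work which is shared in proportions $q_m$ is now taken from class 1. The remainder is cut into intervals in order of $x_i$, with the same loads as before. Then $u_m^1=Mq_m\varepsilon$ and $u_m^j\ge Mq_m\delta$ for $j\ge2$, while $A_m^1\to a_m$ as $(\delta,\varepsilon)\to0$. Letting $\varepsilon\to0$ and then $\delta\to0$ gives the result. □

With many stations, general holding costs thus permit a gain of $1/\varepsilon$. Theorem 2 shows that equal holding costs reduce the worst case to rather less than the square root of this.

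## 7. Comments and directions for future work

Theorems 1 and 6(a) hold at every load, but the other results are asymptotic, and convergence in the critical case is very slow. For Pareto classes with $\alpha=2$ we have $I^*/I\sim2/\log\Lambda$. Theorem 5 shows that memory is not necessary for complete pooling. It does not suggest that static routing will come close to a dispatcher with memory at practical loads.

Three questions remain open. Firstly, we have not treated infinite variance without regular variation. Inequality (6) still applies there, but the construction in theorem 5 needs work to be available at every scale. Secondly, theorem 1(a) orders the stations at any fixed load, but it does not supply an efficient algorithm for $Z^{\rm OPT}$. Thirdly, it would be of interest to know which parts of the analysis survive when there is feed-back, or when service times within a class have a general distribution. The station cost is then still given by an index formula, but the representation (2) is no longer available.
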